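# Between Prices and Quantities: Robust Regulation with Convex Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang (2026) shows that a quantity floor maximizes worst-case welfare when the regulator of a single good knows the distribution of preferences but only the mean of a positive marginal externality. This paper treats any number of goods and any convex set of possible marginal distributions of preferences and externalities, leaving their dependence unrestricted. Utility is quasilinear and concave, externalities are linear in consumption, and single crossing is not assumed. A convex tariff is optimal. Its guarantee equals that of a planner who learns the joint distribution and observes preferences. With known demand and smooth, strictly concave utility, I obtain an explicit tariff for one good with a known externality distribution. Under the same assumptions, for positive externalities with a known mean, I give a necessary and sufficient condition for floors to remain optimal when consumption is interior. Finally, in Kang's model with bounded externalities, his two-tier subsidy is optimal under negative selection for all preferences and bounds if and only if types are associated.

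*JEL classification:* D62, D81, D82, H23

*Keywords:* externalities, robustness, nonlinear pricing, quantity regulation, optimal transport

## 1 Introduction

Many corrective policies are neither a flat tax nor a single hard limit. Water utilities charge higher rates for successive blocks of consumption. Fuel-economy rules set a target that can be missed at a price. Biofuel mandates impose one minimum on all renewable fuel and further minima on the cleaner kinds. If prohibited bundles are regarded as infinitely expensive, each policy makes the payment a convex function of the bundle chosen.

Kang (2026) gives a welfare argument for the most rigid policy of this kind. His regulator oversees one good with a positive externality. She knows the distribution of preferences, which satisfy single crossing, and the average externality per unit. She does not know who generates it. Among all pricing schedules, a quantity floor maximizes her worst-case welfare, because the whole external benefit might come from a vanishing fraction of the agents who consume least.

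That argument is tied to one state of knowledge. A bound on the variance already rules out such concentration. Emissions tests may reveal the entire distribution of externalities without revealing how they are related to demand. In other respects the regulator may face a harder problem than Kang's: demand may be uncertain, and she may oversee several interacting goods. Apart from support bounds, Kang's analysis of unknown selection does not cover these cases.

This paper covers them in one model. Agents have quasilinear, concave utility over bundles, and each generates an externality linear in his bundle. The regulator knows that the marginal distributions of preferences and externalities lie in a convex set. She knows nothing about *selection*, the dependence between the two.

The first main result is that a convex tariff is always optimal (Theorem 1). It guarantees as much as a planner could guarantee if she were told the joint distribution and could observe every agent's preferences. When information about the externality consists of its support, an interior mean, and finitely many nondegenerate convex moment bounds, the tariff is a target combined with an explicit charge for deviations (Theorem 2). Kang's floor is one case. With a variance bound, the charge is a quadratic fine or, in the limit, a floor. With only the means of positive externalities, floors remain optimal for any number of goods, without single crossing and with uncertain demand.

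The second main result is a formula for one good with known marginals and smooth, strictly concave utility (Theorem 3). The subsidy on each unit maximizes the signed area between the demand profile for that unit and the distribution function of the externality. The formula also identifies the units that should be mandated or banned.

The third main result says exactly how far Kang's conclusion extends (Theorem 4). Suppose that demand and the mean of the positive externality are known, utility is smooth and strictly concave, and consumption is interior. Floors are optimal if and only if the externality could be as dispersed, in the sense of convex functions, as the shadow cost of complying with them. Thus a floor can be optimal even when the externality distribution is fully known. For one good with nonconstant demand, a uniform subsidy is optimal only if the externality is known to be homogeneous.

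I also address a case that Kang leaves unresolved: negative selection with bounded externalities and multidimensional types. His two-tier subsidy is optimal there for all preferences and bounds if and only if the type distribution is associated. For any type density bounded above and away from zero, his asymptotically optimal policy is exactly optimal once the upper bound exceeds a finite threshold.

### 1.1 Related Literature

The closest work is Kang (2026), which supplies the model and the question. His Theorem 1 and Proposition 3 are special cases of Theorems 1 and 2 below. The comparison of instruments goes back to Weitzman (1974), with hybrid and nonlinear policies studied by Roberts and Spence (1976) and Kaplow and Shavell (2002). Diamond (1973) analyzes uniform taxes on heterogeneous externalities. Kang (2024) and Pai and Strack (2022) derive nonlinear corrective taxes in Bayesian models, where quantity controls can also arise.

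The paper also belongs to the literature on worst-case mechanism design. Known marginals with unknown dependence are the information structure of Carroll (2017), and Carrasco et al. (2018) study selling under moment conditions. Koh and Sanguanmoo (2024) obtain hard quotas from robustness to an agent's learning process.

Several tools are borrowed. For fixed marginals, the duality behind Theorem 1 is an instance of barycentric weak transport duality (Gozlan et al., 2017; Beiglböck et al., 2025), which has been applied to labor markets by Choné, Gozlan, and Kramarz (2022). I prove the version needed here and claim no novelty for it. What is new is that the dual variable yields an optimal tariff, including when the marginals are uncertain. Theorem 2 uses classical moment duality (Isii, 1962), and its tariff resembles the optimized certainty equivalent of Ben-Tal and Teboulle (2007). Theorem 3 prices one unit at a time, following Goldman, Leland, and Sibley (1984) and Wilson (1993). In monopoly problems that method needs additional conditions (Chade et al., 2026). Here the optimal tariff is convex, so the method is exact.

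## 2 Framework

This section describes the market, the regulator's information, and a benchmark for her performance.

### 2.1 Model

A continuum of agents of total mass one consume $k$ goods, produced at constant marginal costs $c\in\mathbb R^k$. Bundles lie in a compact convex set $X\subset\mathbb R^k$ that contains $0$. An agent's private type $\theta$ lies in a compact metric space $\Theta$. His utility is $u(x,\theta)$ less his payment, where $u$ is continuous and is concave in $x$. Write
$$w(x,\theta)=u(x,\theta)-c\cdot x .$$

An agent who consumes $x$ generates an external benefit $\xi\cdot x$. The coordinates of $\xi\in\mathbb R^k$ may have either sign. Each agent takes the aggregate externality as given. The pair $(\theta,\xi)$ has joint distribution $H$, with marginals $F$ and $G$, where $G$ has a finite first moment. Let $\Pi(F,G)$ be the set of joint distributions with these marginals, and let $m_H(\theta)=\mathbf E_H[\xi\mid\theta]$.

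An *allocation function* is a Borel map $q:\Theta\to X$. A *pricing schedule* is a map $T:X\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It *implements* $q$ if $q(\theta)$ maximizes $u(\cdot,\theta)-T$ for every $\theta$. Total surplus is
$$W(q,H)=\mathbf E_H\big[w(q(\theta),\theta)+\xi\cdot q(\theta)\big].$$

The regulator knows only that $(F,G)$ belongs to a nonempty convex set $\mathcal K$. She therefore considers every $H$ in $\mathcal H=\bigcup_{(F,G)\in\mathcal K}\Pi(F,G)$ and solves
$$\sup_{q\text{ implementable}}\ \underline W(q),\qquad\text{where }\ \underline W(q)=\inf_{H\in\mathcal H}W(q,H).\tag{P}$$
I call $\underline W(q)$ the *guarantee* of $q$.

For comparison, consider a planner who learns $H$, observes $\theta$, and dictates consumption. Her guarantee is
$$V^*=\inf_{H\in\mathcal H}\mathbf E_H\big[v(m_H(\theta),\theta)\big],\qquad\text{where }\ v(z,\theta)=\max_{x\in X}\,[w(x,\theta)+z\cdot x].$$
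This number is finite because $0\in X$. Every allocation function, implementable or not, satisfies $\underline W(q)\le V^*$.

*Kang's model* is the following special case. There is one good, $X=[0,A]$, and $c>0$. The type space is a box in $\mathbb R^d$, and $F$ is known and has a positive density. Utility is twice continuously differentiable in quantity, with $u'>0>u''$ on $(0,A)$, and has strict increasing differences in $(x,\theta)$. His main theorem allows every $G$ on $\mathbb R_+$ with a given mean $\mu>0$.

### 2.2 Discussion of Assumptions

**Information.** Convexity of $\mathcal K$ means that a mixture of two plausible pairs of marginals is plausible. It holds when the regulator knows a marginal exactly, or knows restrictions on its support, its moments, or the probabilities of events. The substantive assumption is that all dependence patterns are allowed. Section 4 relaxes it.

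**Preferences.** Types need not be ordered, and goods may be substitutes or complements. Theorems 1 and 2 require neither differentiability nor strict concavity.

**Instruments.** Consumption is modeled as a function of $\theta$ alone. In Kang's model this is without loss by his Lemma 1. In general it means that the regulator cannot rely on indifferent agents to break ties according to $\xi$. The lower bound in Lemma 1 below holds however ties are broken.

## 3 Main Results

I use two standard facts.

**(M)** (Fan, 1953.) Let $C$ be a compact convex subset of a Hausdorff topological vector space, and let $D$ be convex. If a real function on $C\times D$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_C\inf_D=\inf_D\max_C$.

**(C)** (Villani, 2009, Theorem 5.10(ii); Rockafellar, 1970, Theorem 24.8 and its proof.) Let $\xi$ be integrable and let $y$ take values in a compact set $Y\subset\mathbb R^k$. Suppose that $(\xi,y)$ maximizes $\mathbf E[\xi\cdot y]$ among pairs with the same marginals. Then $y\in\partial\varphi(\xi)$ almost surely for some finite convex function $\varphi$ that is a supremum of affine functions with slopes in $Y$.

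Note also that Nature can induce any coupling of $q(\theta)$ with $\xi$. She draws $\theta$ and then draws $\xi$ conditionally on $q(\theta)$.

### 3.1 General Information

**Theorem 1.** *Let $\mathcal K$ be nonempty and convex. There is a convex, lower semicontinuous pricing schedule $T^*$ that implements at least one allocation function, and every allocation function $q$ that it implements satisfies*
$$\underline W(q)=V^*.$$
*In particular, $T^*$ is optimal. If $F$ is known and $u$ is strictly concave in $x$, the optimal allocation function is unique up to $F$-null sets.*

Theorem 1 determines both the shape of the optimal policy and its value. The shape reflects the worst case, in which agents who consume more generate less benefit per unit, so that marginal subsidies should fall with consumption. The value shows that private information about preferences costs the regulator nothing in the worst case.

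The proof searches over bounds on overpayment. Suppose that the subsidy paid to an agent may exceed his external benefit by at most $\varphi(\xi)$. The largest such subsidy, the resulting schedule, and the agent's indirect utility are
$$S_\varphi(x)=\inf_{z\in\mathbb R^k}[z\cdot x+\varphi(z)],\qquad T_\varphi(x)=c\cdot x-S_\varphi(x),\qquad U_\varphi(\theta)=\max_{x\in X}[w(x,\theta)+S_\varphi(x)].$$
Define
$$J(\varphi;F,G)=\mathbf E_F[U_\varphi]-\mathbf E_G[\varphi].$$

**Lemma 1.** *Let $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be Borel, with $S_\varphi$ finite somewhere on $X$. Then $T_\varphi$ is convex and lower semicontinuous and implements some allocation function. If $T_\varphi$ implements $q$ and $\varphi$ is $G$-integrable, then $W(q,H)\ge J(\varphi;F,G)$ for every $H\in\Pi(F,G)$.*

*Proof.* As an infimum of affine functions, $S_\varphi$ is concave and upper semicontinuous. Uniform continuity of $w$ makes $U_\varphi$ continuous. The agent's choice correspondence therefore has nonempty values and a closed graph, and so admits a Borel selection. Finally, $\xi\cdot x\ge S_\varphi(x)-\varphi(\xi)$ gives
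$$w(q(\theta),\theta)+\xi\cdot q(\theta)\ge U_\varphi(\theta)-\varphi(\xi).$$
Take expectations. ∎

*Proof of Theorem 1.* **Step 1: a compact class of bounds.** Let $\Phi$ consist of the convex functions $\varphi:\mathbb R^k\to\mathbb R$ such that $\varphi(0)=0$ and
$$\varphi(z)-\varphi(z')\le\max_{x\in X}x\cdot(z'-z)\quad\text{for all }z,z'.$$
This class is convex, uniformly Lipschitz, and closed under pointwise limits. It is therefore compact and metrizable under locally uniform convergence.

For $\varphi\in\Phi$ we have $S_\varphi\le\varphi(0)=0$. Any subgradient $y$ of $\varphi$ at $0$ lies in $-X$ and satisfies $S_\varphi(-y)=0$. Thus Lemma 1 applies, and $|U_\varphi|\le\max|w|$. By (M),
$$U_\varphi(\theta)=\max_{x\in X}\inf_z\,[w(x,\theta)+z\cdot x+\varphi(z)]=\inf_z\,[v(z,\theta)+\varphi(z)].\tag{1}$$
Hence $U_\varphi(\theta)$ is concave and upper semicontinuous in $\varphi$. By Fatou's lemma, so is $\mathbf E_F[U_\varphi]$. By dominated convergence, $\mathbf E_G[\varphi]$ is continuous in $\varphi$. So $J$ is concave and upper semicontinuous in $\varphi$, and it is affine in $(F,G)$.

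**Step 2: fixed marginals.** Fix $(F,G)\in\mathcal K$. I show that $J(\varphi;F,G)\ge V^*$ for some $\varphi\in\Phi$.

The allocation functions form a convex, weakly compact subset of $L^2(F;\mathbb R^k)$. On this set $W(\cdot,H)$ is concave and norm continuous, hence weakly upper semicontinuous.

The set $\Pi(F,G)$ is convex and weakly compact, and $W(q,\cdot)$ is affine and continuous on it. To check continuity, let $\xi^n$ be the projection of $\xi$ onto the ball of radius $n$. Choose a continuous $q_n$ with $\mathbf E_F|q-q_n|\le n^{-2}$. Then
$$\big|\mathbf E_H[\xi\cdot q]-\mathbf E_H[\xi^n\cdot q_n]\big|\le\max_{x\in X}|x|\,\mathbf E_G|\xi-\xi^n|+1/n,$$
which vanishes uniformly in $H$.

By (M) and compactness, $W$ has a saddle point $(q^*,H^*)$. Write $m^*=m_{H^*}$. Since $q^*$ is a best response to $H^*$, for almost every $\theta$,
$$w(x,\theta)+m^*(\theta)\cdot x\le w(q^*(\theta),\theta)+m^*(\theta)\cdot q^*(\theta)\quad\text{for all }x\in X.\tag{2}$$
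In particular, $W(q^*,H^*)=\mathbf E_F[v(m^*(\theta),\theta)]\ge V^*$.

Since $H^*$ is a best response to $q^*$, the pair $(\xi,-q^*(\theta))$ maximizes the expected inner product given its marginals. After subtracting a constant, (C) gives $\varphi\in\Phi$ with $-q^*(\theta)\in\partial\varphi(\xi)$ almost surely under $H^*$. Equivalently,
$$S_\varphi(q^*(\theta))=\xi\cdot q^*(\theta)+\varphi(\xi).\tag{3}$$
Therefore $S_\varphi(x)\le S_\varphi(q^*(\theta))+\xi\cdot(x-q^*(\theta))$ for all $x$. Integrating over $\xi$ conditionally on $\theta$ yields
$$S_\varphi(x)-m^*(\theta)\cdot x\le S_\varphi(q^*(\theta))-m^*(\theta)\cdot q^*(\theta).$$
Adding (2) shows that $q^*(\theta)$ attains $U_\varphi(\theta)$. By (3), $J(\varphi;F,G)=W(q^*,H^*)\ge V^*$.

**Step 3: uncertain marginals.** By (M) and the first two steps,
$$\max_{\varphi\in\Phi}\inf_{\mathcal K}J=\inf_{\mathcal K}\max_{\varphi\in\Phi}J\ge V^*.$$
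Let $\varphi^*$ attain the maximum on the left, and set $T^*=T_{\varphi^*}$. By Lemma 1, every $q$ that it implements satisfies $\underline W(q)\ge\inf_{\mathcal K}J(\varphi^*;F,G)\ge V^*$. No guarantee exceeds $V^*$, so
$$\underline W(q)=V^*=\inf_{(F,G)\in\mathcal K}J(\varphi^*;F,G).\tag{4}$$

Finally, let $F$ be known and $u$ strictly concave. If two optimal allocations differed on a set of positive measure, their average would guarantee more than $V^*$, which is impossible. ∎

### 3.2 Moment Information

I next describe the tariff when the regulator knows a few moments of the externality. Let $\Xi\subseteq\mathbb R^k$ be closed and convex, with $\mu$ in its interior. Let $h_1,\dots,h_n:\mathbb R^k\to\mathbb R$ be convex, with $h_j(\mu)<\kappa_j$. The case $n=0$ is allowed. Define
$$\mathcal G=\{G:\ G(\Xi)=1,\ \mathbf E_G[\xi]=\mu,\ \mathbf E_G[h_j]\le\kappa_j\text{ for all }j\}.$$

**Theorem 2.** *Let $\mathcal K=\mathcal F\times\mathcal G$, where $\mathcal F$ is any nonempty convex set of type distributions and $\mathcal G$ is as above. There are a target $\underline q\in\mathbb R^k$ and weights $\lambda\in\mathbb R^n_+$ such that the conclusion of Theorem 1 holds for*
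$$T^*(x)=c\cdot x+\sup_{z\in\Xi}\big[z\cdot(\underline q-x)-\lambda\cdot h(z)\big].\tag{5}$$

Information about the externality thus determines the functional form of the policy. Preferences, and uncertainty about them, affect only $k+n$ parameters. The table lists five cases, each with a known mean.

| Other information about $\xi$ | Optimal policy |
|---|---|
| $\xi\in\mathbb R^k_+$ | A floor on each good, with prices equal to cost |
| $\xi$ lies in a convex cone $\Xi$ | Prices equal to cost, subject to $z\cdot(x-\underline q)\ge0$ for all $z\in\Xi$ |
| $\xi_1\ge\dots\ge\xi_k\ge0$ | Nested floors on $x_1$, on $x_1+x_2$, and so on |
| $k=1$ and $\xi\in[\underline\xi,\bar\xi]$ | A subsidy of $\bar\xi$ per unit below $\underline q$ and $\underline\xi$ above it |
| $k=1$, $\xi\ge0$, and $\operatorname{Var}\xi\le\sigma^2$ | A fine of $(\underline q-x)_+^2/(4\lambda)$, or a floor if $\lambda=0$ |

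In Kang's model, the first row is his Theorem 1 and the fourth is his Proposition 3.

*Proof.* Take $\varphi^*$ from (4). Let $M(a,b)$ be the supremum of $\mathbf E_G[\varphi^*]$ over finitely supported $G$ on $\Xi$ with mean $a$ and $\mathbf E_G[h]\le b$. The function $M$ is concave, and it is nondecreasing in $b$. Point masses show that $M>-\infty$ near $(\mu,\kappa)$. Moreover,
$$M(\mu,\kappa)\le\sup_{G\in\mathcal G}\mathbf E_G[\varphi^*]<\infty,$$
where finiteness follows from (4). Hence $M$ has a supergradient $(-\underline q,\lambda)$ at $(\mu,\kappa)$, and $\lambda\ge0$. For $z\in\Xi$,
$$\varphi^*(z)\le M(z,h(z))\le M(\mu,\kappa)-\underline q\cdot(z-\mu)+\lambda\cdot(h(z)-\kappa).$$

Let $\tilde\varphi$ equal the right-hand side on $\Xi$ and $+\infty$ elsewhere. Since $\tilde\varphi\ge\varphi^*$, we have $S_{\tilde\varphi}\ge S_{\varphi^*}$ and $U_{\tilde\varphi}\ge U_{\varphi^*}$. For every $G\in\mathcal G$, the function $\tilde\varphi$ is integrable and $\mathbf E_G[\tilde\varphi]\le M(\mu,\kappa)$. Consequently,
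$$\inf_{\mathcal K}J(\tilde\varphi;F,G)\ge\inf_{F\in\mathcal F}\mathbf E_F[U_{\varphi^*}]-\sup_{G\in\mathcal G}\mathbf E_G[\varphi^*]=V^*.$$
By Lemma 1, $T_{\tilde\varphi}$ guarantees $V^*$. It equals (5) up to a constant. ∎

### 3.3 Known Marginals

Suppose now that there is one good and that both marginals are known. For $x\in(0,A)$, define
$$\omega_x(\theta)=c-u'(x,\theta),\qquad N(x,t)=F(\{\theta:\omega_x(\theta)<t\}).$$
Thus $\omega_x$ is the subsidy needed to make an agent indifferent about the $x$th unit. The *demand profile* $N(x,t)$ is the share of agents who buy that unit at a uniform subsidy $t$. Writing $G$ also for the distribution function of $\xi$, let
$$\Gamma(x,s)=\int_{-\infty}^s[N(x,t)-G(t)]\,dt,\qquad s\in[-\infty,+\infty].$$
Concavity and boundedness of $u$ make $\omega_x$ bounded. So $\Gamma(x,\cdot)$ is finite and continuous on the extended real line. Let $s(x)$ be its largest maximizer.

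**Theorem 3.** *Let $X=[0,A]$ and $\mathcal K=\{(F,G)\}$. Suppose that $u$ is strictly concave in $x$ and differentiable in $x$ on $(0,A)$. Then $s$ is nonincreasing. The unique optimal allocation is implemented by mandating the units with $s(x)=+\infty$, banning those with $s(x)=-\infty$, and subsidizing every other unit at the rate $s(x)$. Moreover,*
$$V^*=\mathbf E_F[w(0,\theta)]+\int_0^A\max_s\Gamma(x,s)\,dx.$$

When $s(x)$ is finite and both distributions are continuous there, the first-order condition is
$$G(s(x))=N(x,s(x)).$$
A unit bought by a share $p$ of agents is therefore subsidized at the $p$th quantile of the externality, whereas a Pigouvian subsidy would use the mean. Taking the global maximum of $\Gamma$ handles multiple crossings, so no ironing is needed.

*Proof.* If $x<x'$, then $N(x,\cdot)\ge N(x',\cdot)$. Suppose that $s(x')>s(x)$. Then
$$\Gamma(x,s(x'))-\Gamma(x,s(x))\ge\Gamma(x',s(x'))-\Gamma(x',s(x))\ge0,$$
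which contradicts the definition of $s(x)$. So $s$ is nonincreasing.

Define $\gamma(s,\omega,\xi)=(s-\omega)_+-(s-\xi)_+$, with limiting values $0$ at $s=-\infty$ and $\xi-\omega$ at $s=+\infty$. For every $H\in\Pi(F,G)$, we have $\Gamma(x,s)=\mathbf E_H[\gamma(s,\omega_x,\xi)]$. Concavity gives $\int_0^A|u'(x,\theta)|\,dx\le4\max|u|$, so Fubini's theorem yields
$$W(q,H)=\mathbf E_F[w(0,\theta)]+\int_0^A\mathbf E_H\big[(\xi-\omega_x)\mathbf 1_{q(\theta)>x}\big]\,dx.\tag{6}$$

*Upper bound.* Given any $q$, let Nature order $\xi$ oppositely to $q(\theta)$. For each $x$ there is then an $s\in[-\infty,+\infty]$ such that, almost surely, $\xi\le s$ on $\{q>x\}$ and $\xi\ge s$ elsewhere. If the event $\{q>x\}$ has probability zero or one, take $s=-\infty$ or $s=+\infty$, and the integrand in (6) equals $\Gamma(x,s)$. Otherwise $s$ is finite and
$$(\xi-\omega_x)\mathbf 1_{q>x}=(s-\omega_x)\mathbf 1_{q>x}-(s-\xi)_+\le\gamma(s,\omega_x,\xi).$$
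In all cases the integrand is at most $\max_s\Gamma(x,s)$.

*Lower bound.* Let $\underline q=\sup\{x:s(x)=+\infty\}$ and $\bar q=\inf\{x:s(x)=-\infty\}$, with values $0$ and $A$ if the respective sets are empty. Let $x_0$ be their midpoint. The proposed schedule is $cx-\int_{x_0}^xs(y)\,dy$ on $[\underline q,\bar q]$ and $+\infty$ elsewhere. It is convex and lower semicontinuous.

An agent's marginal payoff $s(x)-\omega_x(\theta)$ is strictly decreasing on $(\underline q,\bar q)$. Hence, for almost every $x$, his choice exceeds $x$ exactly when $\omega_x(\theta)<s(x)$. For all $s$, $\omega$, and $\xi$,
$$(\xi-\omega)\mathbf 1_{\omega<s}\ge\gamma(s,\omega,\xi).$$
By (6), this schedule achieves at least the upper bound under every $H$. Theorem 1 gives uniqueness and identifies the value with $V^*$. ∎

The formula gives a direct test for a mandate. Because $\Gamma(x,+\infty)-\Gamma(x,t)=\mathbf E[(\xi-t)_+]-\mathbf E[(\omega_x-t)_+]$, we have $s(x)=+\infty$ exactly when $\xi$ dominates $\omega_x$ in the increasing convex order.

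### 3.4 Prices vs. Quantities

I now ask when the two classical instruments are optimal. Throughout this subsection, $X=[0,A]^k$, and $u$ is strictly concave in $x$ and differentiable in $x$ on the interior of $X$. Also, $\mathcal K=\{F\}\times\mathcal G$, where $\mathcal G$ is any nonempty convex set of distributions on $\mathbb R^k_+$ with a common mean $\mu$. An allocation function is *interior* if all its values lie in the interior of $X$.

**Theorem 4.** *Under these assumptions, the following hold.*

*(a) Let $q$ be the allocation induced by floors $\underline q$ with prices equal to cost, and suppose that it is interior. Let $\ell(\theta)=c-\nabla u(q(\theta),\theta)$. Then $q$ is optimal if and only if*
$$\mathbf E_F[\varphi(\ell)]\le\sup_{G\in\mathcal G}\mathbf E_G[\varphi]\quad\text{for every convex Lipschitz }\varphi:\mathbb R^k\to\mathbb R.\tag{7}$$

*(b) Let $k=1$, and let $q$ be the allocation induced by a uniform subsidy $s$. Suppose that it is interior and not almost surely constant. Then $q$ is optimal if and only if $s=\mu$ and $\mathcal G$ contains only the point mass at $\mu$.*

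The vector $\ell$ is the agent's shadow cost of complying with the floors. Applied to linear functions, (7) says that $\mathbf E_F[\ell]=\mu$. For one good, this is Kang's first-order condition for the floor. The rest of (7) is a dispersion requirement, which holds automatically under his information structure.

For one good, given $\mathbf E_F[\ell]=\mu$, the test takes simple forms:

- If $G$ is known, the floor is optimal if and only if $G$ is a mean-preserving spread of the distribution of $\ell$.
- If only $\operatorname{Var}\xi\le\sigma^2$ is added to Kang's information, it is optimal if and only if $\operatorname{Var}\ell\le\sigma^2$.
- If only $\xi\le\bar\xi$ is added, it is optimal if and only if $\ell\le\bar\xi$ almost surely. Kang gives the sufficient condition $\bar\xi\ge c$.

In the last two cases, sufficiency holds because the distribution of $\ell$ belongs to $\mathcal G$. For necessity, use $\varphi(z)=(z-\bar\xi)_+$ in the third case. In the second, use a convex Lipschitz minorant of $z^2$ that equals $z^2$ on the bounded range of $\ell$.

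*Proof.* In both parts $q$ is continuous by the maximum theorem. Its range is therefore a compact subset of the interior of $X$, and $\nabla u$ is uniformly bounded near that range. Let $g=c-\nabla u(q(\theta),\theta)$.

Suppose that $q$ is optimal. By Theorem 1, it maximizes $\underline W$ among all allocation functions. For bounded Borel $y:\Theta\to\mathbb R^k$ and small $\varepsilon>0$,
$$0\ge\underline W(q-\varepsilon y)-\underline W(q)\ge\mathbf E_F[w(q-\varepsilon y,\theta)-w(q,\theta)]-\varepsilon\sup_{H\in\mathcal H}\mathbf E_H[\xi\cdot y].$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\mathbf E_F[g\cdot y]\le\sup_{H\in\mathcal H}\mathbf E_H[\xi\cdot y].\tag{8}$$

(a) Here $g=\ell$. For necessity, let $y(\theta)$ be the subgradient of $\varphi$ at $\ell(\theta)$ with the smallest norm. Then $\varphi(\xi)\ge\varphi(\ell)+y\cdot(\xi-\ell)$. Taking expectations and the supremum over $H$, and using (8), gives (7).

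For sufficiency, the agent's first-order conditions give $\ell\cdot(q-\underline q)=0$. They also show that $q(\theta)$ attains $v(\ell(\theta),\theta)$. By (4), (1), and (7), in that order,
$$V^*=\mathbf E_F[U_{\varphi^*}]-\sup_{\mathcal G}\mathbf E_G[\varphi^*]\le\mathbf E_F[v(\ell,\theta)+\varphi^*(\ell)]-\sup_{\mathcal G}\mathbf E_G[\varphi^*]\le\mathbf E_F[v(\ell,\theta)].$$
Since $\mathbf E_F[\ell]=\mu$, the last expression equals $\mathbf E_F[w(q,\theta)]+\mu\cdot\underline q$. This is at most $\underline W(q)$, because $\xi\ge0$ and $q\ge\underline q$.

(b) Sufficiency is the usual Pigouvian argument. For necessity, $g\equiv s$, so (8) with $y\equiv\pm1$ gives $s=\mu$. Let $B=\inf_{H\in\mathcal H}\mathbf E_H[\xi q]$. For $r$ near $1$, we have $\underline W(rq)=\mathbf E_F[w(rq,\theta)]+rB$. Stationarity at $r=1$ gives $B=\mu\mathbf E_F[q]$.

Suppose that some $G\in\mathcal G$ is nondegenerate. Ordering $\xi$ oppositely to the nonconstant $q$ makes their covariance strictly negative. Then $B<\mu\mathbf E_F[q]$, a contradiction. ∎

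### 3.5 Discussion of Main Results

**An example.** Let $\theta$ be uniform on $[1,2]$, and let $u=(3+\theta)x-x^2/2$, $c=A=3$, and $\mu=1/8$. Kang's floor is $3/2$, so $\ell=(3/2-\theta)_+$. It remains optimal under a variance bound exactly when $\sigma^2\ge5/192$.

If instead $\xi$ is known to be uniform on $[0,1/4]$, Theorem 3 gives $s(x)=(2-x)/3$ on $(5/4,2)$. The worst case for every nondecreasing allocation is $\xi=(2-\theta)/4$. Relative to laissez faire, the optimal tariff raises the guarantee by $1/96$. A subsidy of $\mu$ raises it by $1/128$, and the floor of $3/2$ by $1/192$.

**Convexity cannot be sharpened.** Fix $F$. Let $T$ be any convex, continuously differentiable function on $\mathbb R^k$, and let it implement $q$. Put $S(x)=c\cdot x-T(x)$, and let $G$ be the distribution of $\nabla S(q(\theta))$. Then $T$ is optimal for $\mathcal K=\{(F,G)\}$.

To see this, take any $H\in\Pi(F,G)$ and write $\xi=\nabla S(y)$ with $y$ distributed as $q(\theta)$. Concavity gives $\mathbf E[\xi\cdot(q-y)]\ge\mathbf E[S(q)-S(y)]=0$. So $\xi=\nabla S(q(\theta))$ is a worst case for $q$. In that case $q$ maximizes surplus type by type, by the agent's first-order condition.

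**Richer mechanisms do not help.** Kang notes that restricting attention to schedules that ignore other agents' choices involves a loss of generality when $H$ is unknown. Theorem 1 shows that it involves no loss of worst-case welfare. A mechanism that learns $H$ from reports and then selects a schedule cannot outperform the planner who defines $V^*$. By concavity, neither can one that randomizes over bundles given $\theta$.

## 4 Extensions

This section returns to Kang's model and adds information about the direction of selection. Let $D(p,\theta)$ denote demand at price $p$. Selection is *negative* if $\operatorname{Cov}_F(m_H,\psi)\le0$ for every bounded nondecreasing $\psi:\Theta\to\mathbb R$.

Suppose that $\xi$ has mean $\mu$ and lies in $[\underline\xi,\bar\xi]$. Under unknown selection, the optimal allocation is the *two-tier allocation*
$$\max\{D(c-\underline\xi,\theta),\ \min\{\underline q,\,D(c-\bar\xi,\theta)\}\}\tag{9}$$
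for a suitable $\underline q$ (Kang, 2026, Proposition 3). Kang shows that it remains optimal under negative selection when $d=1$. For $d>1$ he proves only an asymptotic result. The proofs for this section are in Appendix A.

### 4.1 Associated Types

The distribution $F$ is *associated* if any two bounded nondecreasing functions on $\Theta$ have nonnegative covariance (Esary, Proschan, and Walkup, 1967). This holds when $d=1$, when the coordinates are independent, and when they are affiliated (Milgrom and Weber, 1982).

**Proposition 1.** *Fix $F$ as in Kang's model. The following are equivalent, where (b) and (c) are required for all $c$, $A$, and $u$ allowed in that model.*

*(a) $F$ is associated.*

*(b) For every nonempty set $\mathcal G$ of distributions on $\mathbb R_+$ with a common mean, each implementable allocation has the same guarantee under negative selection as under unknown selection.*

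*(c) For all $0\le\underline\xi<\mu<\bar\xi$, the two-tier allocation that is optimal under unknown selection is optimal under negative selection.*

With associated types, the optimal policies of Section 3 therefore carry over to negative selection in Kang's model with a known mean. Without association, the two-tier policy fails for some preferences and bounds.

### 4.2 Large Support Bounds

Kang's Supplemental Appendix shows that a subsidy of $\underline\xi$ combined with a floor is asymptotically optimal as $\bar\xi\to\infty$. Under a mild condition on the density, the loss is exactly zero beyond a finite bound, whether or not types are associated.

**Proposition 2.** *In Kang's model, suppose that the density of $F$ is bounded above and away from zero. Fix $0\le\underline\xi<\mu$. There are $\underline q\in[0,A]$ and $\xi^*<\infty$ such that, for every $\bar\xi\ge\xi^*$, the unique optimal allocation under negative selection is $\max\{D(c-\underline\xi,\theta),\underline q\}$.*

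## 5 Conclusion

With concave utility, linear externalities, and a convex set of possible marginals, unknown selection leads to a convex tariff. The regulator's information about the externality determines which one. Knowing only a mean and a sign leads to quantity controls. Adding a variance bound can turn a floor into a fine. For one good with known marginals and smooth, strictly concave utility, each unit is priced by comparing its demand profile with the externality distribution.

Two problems remain. I have not characterized the optimal policy under negative selection when types are not associated and the support bound is tight. Nor do the results cover externalities that are nonlinear in an agent's own consumption.

## References

Beiglböck, M., G. Pammer, L. Riess, and S. Schrott (2025): "The Fundamental Theorem of Weak Optimal Transport," arXiv:2501.16316.

Ben-Tal, A., and M. Teboulle (2007): "An Old-New Concept of Convex Risk Measures: The Optimized Certainty Equivalent," *Mathematical Finance*, 17, 449–476.

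Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira (2018): "Optimal Selling Mechanisms under Moment Conditions," *Journal of Economic Theory*, 177, 245–279.

Carroll, G. (2017): "Robustness and Separation in Multidimensional Screening," *Econometrica*, 85, 453–488.

Chade, H., V. Marone, A. Starc, and J. Swinkels (2026): "Multidimensional Screening for Quality with an Application to Health Insurance," Cowles Foundation Discussion Paper 2541.

Choné, P., N. Gozlan, and F. Kramarz (2022): "Weak Optimal Transport with Unnormalized Kernels," arXiv:2203.16227.

Diamond, P. A. (1973): "Consumption Externalities and Imperfect Corrective Pricing," *Bell Journal of Economics and Management Science*, 4, 526–538.

Esary, J. D., F. Proschan, and D. W. Walkup (1967): "Association of Random Variables, with Applications," *Annals of Mathematical Statistics*, 38, 1466–1474.

Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

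Goldman, M. B., H. E. Leland, and D. S. Sibley (1984): "Optimal Nonuniform Prices," *Review of Economic Studies*, 51, 305–319.

Gozlan, N., C. Roberto, P.-M. Samson, and P. Tetali (2017): "Kantorovich Duality for General Transport Costs and Applications," *Journal of Functional Analysis*, 273, 3327–3405.

Isii, K. (1962): "On Sharpness of Tchebycheff-Type Inequalities," *Annals of the Institute of Statistical Mathematics*, 14, 185–197.

Kang, Z. Y. (2024): "Optimal Indirect Regulation of Externalities," working paper.

Kang, Z. Y. (2026): "Prices vs. Quantities: Robust Regulation," arXiv:2603.15832.

Kaplow, L., and S. Shavell (2002): "On the Superiority of Corrective Taxes to Quantity Regulation," *American Law and Economics Review*, 4, 1–17.

Koh, A., and S. Sanguanmoo (2024): "Robust Technology Regulation," arXiv:2408.17398.

Milgrom, P. R., and R. J. Weber (1982): "A Theory of Auctions and Competitive Bidding," *Econometrica*, 50, 1089–1122.

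Pai, M., and P. Strack (2022): "Taxing Externalities without Hurting the Poor," Cowles Foundation Discussion Paper 2377.

Roberts, M. J., and M. Spence (1976): "Effluent Charges and Licenses under Uncertainty," *Journal of Public Economics*, 5, 193–208.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

Weitzman, M. L. (1974): "Prices vs. Quantities," *Review of Economic Studies*, 41, 477–491.

Wilson, R. (1993): *Nonlinear Pricing*, Oxford University Press.

## Appendix A: Omitted Proofs

In Kang's model, strict increasing differences imply that every implementable allocation is nondecreasing (Kang, 2026, Lemma 1). With mean $\mu$ and bounds $[\underline\xi,\bar\xi]$, Nature's feasible conditional means are exactly the functions $m:\Theta\to[\underline\xi,\bar\xi]$ with $\mathbf E_F[m]=\mu$.

### A.1 Proof of Proposition 1

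**(a) implies (b).** Fix an implementable $q$ and $G\in\mathcal G$. By the rearrangement inequality, $\mathbf E_H[\xi q]$ is minimized over $\Pi(F,G)$ by ordering $\xi$ oppositely to $q(\theta)$. Draw $\xi$ conditionally on $q(\theta)$ in this way. Then $m_H$ is a nonincreasing function of $q(\theta)$, and hence of $\theta$.

Association gives $\operatorname{Cov}_F(\min\{m_H,n\},\psi)\le0$ for every bounded nondecreasing $\psi$. Letting $n\to\infty$ shows that $H$ exhibits negative selection. The restriction therefore leaves Nature's minimum unchanged.

**(b) implies (c).** Let $\mathcal G$ be the set of distributions on $[\underline\xi,\bar\xi]$ with mean $\mu$. By (b), the two problems have the same objective.

**(c) implies (a).** Suppose that $F$ is not associated. Then $\operatorname{Cov}_F(a,\psi)<0$ for some bounded nondecreasing $a$ and $\psi$.

We may take $a$ to be continuous and strictly increasing, with range $[1,2]$. To do so, extend $a$ to $\mathbb R^d$ by projection onto the box, mollify it, add a small positive multiple of $\sum_i\theta_i$, and rescale affinely. The covariance stays negative because the mollifications converge boundedly almost everywhere and $F$ has a density.

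Since $a=1+\int_1^2\mathbf 1_{a>t}\,dt$, there is $t\in(1,2)$ such that
$$\eta=\operatorname{Cov}_F(\mathbf 1_{a\le t},\psi)>0.$$
The set $\{a=t\}$ is null, since it meets each line parallel to a coordinate axis at most once. Choose $\varepsilon\in(0,1)$ such that $\|\psi\|_\infty F(|a-t|\le\varepsilon)<\eta$. Set
$$u(x,\theta)=(3+a(\theta))x-x^2/2,\qquad c=A=3,\qquad\underline\xi=0,\qquad\bar\xi=\varepsilon,\qquad\mu=\varepsilon F(a\le t).$$
These primitives satisfy Kang's assumptions. The optimal two-tier allocation (9) is $q^*=\max\{a,\min\{\underline q,a+\varepsilon\}\}$. It is a nondecreasing function of $a$, and $0\le q^*-a\le\varepsilon$. Let $x_t$ be its value at $a=t$.

Let $B_0$ and $B_-$ be the infima of $\mathbf E_F[mq^*]$ under unknown and negative selection. Put $\hat m=\varepsilon\mathbf 1_{a\le t}$. Every feasible $m$ satisfies
$$\mathbf E_F[(m-\hat m)q^*]=\mathbf E_F\big[|m-\hat m|\,|q^*-x_t|\big].$$
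So $\hat m$ attains $B_0$. Any other minimizer $m$ agrees with $\hat m$ almost everywhere outside $\{q^*=x_t\}$, a set contained in $\{|a-t|\le\varepsilon\}$. Every minimizer therefore satisfies
$$\operatorname{Cov}_F(m,\psi)\ge\varepsilon\eta-\varepsilon\|\psi\|_\infty F(|a-t|\le\varepsilon)>0,$$
and so violates negative selection. The feasible $m$ that satisfy negative selection form a nonempty, weakly compact subset of $L^2(F)$. Thus $B_-$ is attained, and $B_->B_0$.

For $r$ near $1$, the allocation $rq^*$ takes values in $[0,3]$ and is nondecreasing in $a$. Preferences depend only on the scalar $a$ and satisfy single crossing, so $rq^*$ is implementable. Its guarantees under the two benchmarks are
$$\mathbf E_F[w(rq^*,\theta)]+rB_0\qquad\text{and}\qquad\mathbf E_F[w(rq^*,\theta)]+rB_-.$$
The first has derivative zero at $r=1$, because $q^*$ is optimal under unknown selection. The second therefore has derivative $B_--B_0>0$. Hence $q^*$ is not optimal under negative selection, and (c) fails. ∎

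### A.2 Proof of Proposition 2

Let $\Delta=\mu-\underline\xi>0$. For $x\in[0,A]$, define $\ell_x(\theta)=[c-\underline\xi-u'(x,\theta)]_+$, using one-sided derivatives at the endpoints. Then $0\le\ell_x\le c$, and $x\mapsto\mathbf E_F[\ell_x]$ is continuous and nondecreasing. Choose $\underline q$ and $\ell$ according to the first case that applies:

- If $\mathbf E_F[\ell_0]\ge\Delta$, take $\underline q=0$ and $\ell=\Delta\ell_0/\mathbf E_F[\ell_0]$.
- If $\mathbf E_F[\ell_A]\le\Delta$, take $\underline q=A$ and $\ell=\ell_A+\Delta-\mathbf E_F[\ell_A]$.
- Otherwise, take $\underline q$ with $\mathbf E_F[\ell_{\underline q}]=\Delta$, and $\ell=\ell_{\underline q}$.

Let $q^*=\max\{D(c-\underline\xi,\cdot),\underline q\}$. It is implemented by a subsidy of $\underline\xi$ and a floor. In each case $\ell$ is bounded and nonnegative, has mean $\Delta$, and satisfies $\ell\,(q^*-\underline q)=0$. By the first-order conditions, $q^*(\theta)$ uniquely maximizes $w(x,\theta)+(\underline\xi+\ell(\theta))x$. Define
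$$L(q)=\mathbf E_F[w(q,\theta)+(\underline\xi+\ell)q].$$
Every feasible $m$ satisfies $\mathbf E_F[mq^*]\ge\underline\xi\,\mathbf E_F[q^*]+\Delta\underline q$. So $q^*$ guarantees at least $L(q^*)$.

It remains to construct a bounded conditional mean that exhibits negative selection and holds each implementable $q$ to at most $L(q)$. Draw $\theta'$ from the distribution with density $\ell/\Delta$ relative to $F$. Independently draw $\theta''$ from $F$. Let $\tilde\theta$ be their coordinatewise minimum.

Both draws have bounded Lebesgue densities on a bounded box. So does each of the $2^d$ vectors formed by taking a fixed set of coordinates from $\theta'$ and the rest from $\theta''$. The distribution of $\tilde\theta$ is bounded above by the sum of these $2^d$ distributions. Because the density of $F$ is bounded away from zero, $\tilde\theta$ has a bounded density $\rho$ relative to $F$.

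Set $m=\underline\xi+\Delta\rho$ and $\xi^*=\underline\xi+\Delta\|\rho\|_\infty$. Then $m$ has mean $\mu$ and is feasible whenever $\bar\xi\ge\xi^*$. It exhibits negative selection because $\tilde\theta\le\theta''$: for bounded nondecreasing $\psi$,
$$\operatorname{Cov}_F(m,\psi)=\Delta\,\mathbf E[\psi(\tilde\theta)-\psi(\theta'')]\le0.$$
Because $\tilde\theta\le\theta'$, every implementable $q$ satisfies
$$\mathbf E_F[mq]=\underline\xi\,\mathbf E_F[q]+\Delta\,\mathbf E[q(\tilde\theta)]\le\underline\xi\,\mathbf E_F[q]+\Delta\,\mathbf E[q(\theta')]=\mathbf E_F[(\underline\xi+\ell)q].$$
Thus $q$ guarantees at most $L(q)$. Finally, $L(q)<L(q^*)$ unless $q=q^*$ almost everywhere. ∎
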